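\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,array,algorithm,algpseudocode,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{The Minimax Rate of Sequence Prediction\\ with an Angular Spectral Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A marginally stable linear dynamical system can be predicted at a cost independent of its hidden dimension if its spectrum avoids a wedge of half-angle $\delta$ around the negative real axis. For bounded outputs, Marsden and Hazan \cite{MH26} proved a cumulative squared loss of $O(\delta^{-4}\log^2T)$ over $T$ rounds and left the optimal dependence on $\delta$ open. We show that the optimal exponent is $2$ and that the loss need not grow with $T$. If the outputs are bounded by $Y$ and the system has size $M$, a short autoregressive-with-inputs (ARX) predictor has loss $O(Y^2\delta^{-2}\log(2+M/Y))$. We prove a matching lower bound for all algorithms: once $M/Y\gtrsim\delta^{-1-\varepsilon}$, the minimax loss is
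$\Theta\big(Y^2\min\{T,\ \delta^{-2}\log(M/Y)\}\big)$.

We also give a second-order method that handles several inputs, an unknown initial state and finite-precision observations. It is minimax optimal on bounded trajectories. The proofs use 1) preconditioners of growing degree, 2) a regularizer built from the equilibrium measure of the spectral region, and 3) inputs that cancel the predictable part of the output.
\end{abstract}

\section{Introduction}

How many large errors must a forecaster make on a linear system whose memory never fades and whose hidden dimension is arbitrary? With no assumption on the spectrum, it can be wrong in every round. Marsden and Hazan \cite{MH26} showed that a small angular gap changes this. Let
\[
W_\phi=\{z\in\mathbb C:\ |z|\le1,\ |\arg z|\le\phi\}.
\]
For spectra in $W_{\pi-\delta}$, they ran the Vovk--Azoury--Warmuth (VAW) forecaster \cite{Vovk,AW} on recent inputs and outputs and obtained loss $O(\delta^{-4}\log^2T)$. The lower bound they report has order $1/\delta$. In this paper we improve both bounds until they meet; see Table~\ref{tab}.

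\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
\textbf{Result} & \textbf{Upper bound} & \textbf{Lower bound}\\ \hline
Prior work, spectrum in $[-1,1]$ \cite{MH26} & $\log^2(TM)$ & \\ \hline
Prior work, spectrum in $W_{\pi-\delta}$ \cite{MH26,HM26} & $\delta^{-4}\log^2(TM)$ & $\delta^{-1}$\\ \hline
\textbf{This paper}, $[-1,1]$ & $\log M$ & $\log M$\\ \hline
\textbf{This paper}, $W_{\pi-\delta}$ & $\delta^{-2}\log M$ & $\delta^{-2}\log M$\\ \hline
\textbf{This paper}, $W_{\pi-\delta}$, general model with $m$ inputs & $m\delta^{-2}\log M$ & $m\delta^{-2}\log M$\\ \hline
\end{tabular}
\caption{\label{tab}Cumulative squared loss up to constant factors, for $Y=1$ and large $M$ and $T$. Corollary~\ref{cor:minimax} gives the exact range of parameters.}
\end{table}

We study real systems with inputs $u_t\in[-1,1]^m$ and scalar outputs,
\begin{equation}\label{eq:lds}
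h_t=Ah_{t-1}+Bu_t,\qquad y_t=Ch_t .
\end{equation}
In round $t\ge1$ the learner sees $u_t$, predicts $\hat y_t$, and then sees $y_t$. Its loss is $\sum_{t\le T}(\hat y_t-y_t)^2$. As in \cite{MH26}, $A$ is diagonalizable, by a matrix of condition number $\kappa$. Let $b_1,\dots,b_m$ be the columns of $B$ and put $b_0=h_0$. The system has \emph{size at most $M$} if
\[
\kappa\,\norm{C}_2\sum_{i=0}^m\norm{b_i}_2\le M .
\]
We consider two models. In both, the size is at most $M$ and the hidden dimension is unrestricted.
\begin{itemize}
\item The \emph{basic model} is that of \cite{MH26}: $m=1$, $h_0=0$, and $|y_t|\le Y$ for $t\le T$.
\item In the \emph{general model}, $m$ is arbitrary and $h_0$ is unknown. The trajectory is infinite, with $|y_t|\le Y$ for all $t\ge1$.
\end{itemize}

\subsection{Our Results}

\paragraph{Loss Independent of the Horizon:}
In the basic model, Theorem~\ref{thm:basic} bounds the loss using only the sizes of the preconditioning polynomials on the spectrum. Their coefficients, which dominate the bound in \cite[Theorem~2]{MH26}, do not appear. For the wedge, under exactly the hypotheses of the main result of \cite{MH26}, the loss is
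\[
O\big(Y^2\delta^{-2}\log(2+M/Y)\big)
\]
for every $T$ (Corollary~\ref{cor:main}).

\paragraph{An Optimal Second-Order Method:}
The algorithm behind Theorem~\ref{thm:basic} needs exact data from a system that starts at rest. Theorem~\ref{thm:general} removes both requirements, using ridge regression on the raw ARX features of \cite{MH26}. In the general model its loss is $O(mY^2\delta^{-2}\log(2+mM/(\delta Y)))$, again with no dependence on $T$. It needs only $\widetilde O(1/\delta)$ bits of each observation.

\paragraph{Matching Lower Bounds:}
Theorem~\ref{thm:lower} shows that both guarantees are optimal up to constants, including the logarithm and the factor $m$, when $M/Y$ is not too small (Corollary~\ref{cor:minimax}). For a general spectral region $K$, the rate in the basic model is governed by logarithmic capacity, with $1/\log(1/\operatorname{cap}K)$ in place of $\delta^{-2}$ (Corollary~\ref{cor:capacity}).

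\subsection{Tightness and the Exponent of the Gap}

The earlier lower bound uses a cyclic permutation of length about $1/\delta$, the longest whose eigenvalues all miss the gap. One can instead take a cycle of length $N$ and delete the roughly $\delta N$ frequencies inside the gap. Each deleted frequency costs a bounded sequence about $\delta N$ bits of freedom. A constant fraction of the $N$ bits therefore survives until $N\approx\delta^{-2}$. Appendix~\ref{app:cycle} turns this count into a proof. It gives loss $\Omega(Y^2\delta^{-2})$ with an orthogonal $A$, a single impulse as input, and $M=O(Y/\delta)$. The further factor $\log(M/Y)$ comes from a different construction, in Theorem~\ref{thm:lower}.

\subsection{Related Work}

Our starting point is \cite{MH26}, which to our knowledge has the best previous bound for this class. From it we take the model, the ARX features and the use of Faber polynomials of sectors. The preconditioning identity \eqref{eq:usp} comes from Universal Sequence Preconditioning \cite{MH25}, which treated nearly real spectra with loss polynomial in $T$.

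Spectral filtering gave dimension-free guarantees for symmetric systems \cite{HSZ}. It was adapted to sector-bounded spectra in \cite{HM26}, which is also the origin of the cyclic example. More recently, Ran-Milo, Assos and Hazan \cite{RAH} proved loss $\widetilde O(k^2\log^3T)$ for systems with $k$ hard modes, assuming outputs bounded for all time as in our general model. They allow unstable and non-semisimple modes, which we do not. However, their $k$ counts every non-real eigenvalue on the unit circle, so in our class it can equal the hidden dimension. Pai and Zheng \cite{PZ} study a different benchmark, regret against Luenberger predictors under adversarial disturbances.

\paragraph{Prediction Theory and Capacity.}
Rosenblatt \cite{Ros} showed that the linear prediction error of a stationary sequence decays exponentially when its spectrum lies on an arc. Babayan, Ginovyan and Taqqu \cite{BGT} expressed the rate through the capacity of the spectrum. These results anticipate the time scale $\delta^{-2}$, and our Lemma~\ref{lem:hard} is a version of the innovation decomposition used in that theory. They do not involve an unknown response to arbitrary inputs, or a pointwise bound on the outputs. The pigeonhole step in Appendix~\ref{app:cycle} follows a classical method for polynomials with restricted coefficients; see \cite{BEK}.

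\paragraph{Selective Second-Order Learning.}
Updating a regression only on uncertain examples is standard in ``knows what it knows'' learning \cite{KWIK}. Running it at several accuracy levels goes back to Auer \cite{Auer}, and Zhang, He, Fan and Gu \cite{ZHFG} used this to obtain constant regret in misspecified linear bandits. Algorithm~\ref{alg:general} follows the same template. Our additions are the regularizer and an ARX approximation whose error is uniform in time.

\section{Theoretical Results Overview}

We collect the known facts that we use and then describe the three new arguments. Proofs are in Section~\ref{sec:main}.

\subsection{Preconditioning and Capacity}

Let $\theta_s=CA^sB$. For a real monic polynomial $p(z)=\sum_{i=0}^nc_iz^{n-i}$, with $c_0=1$, let $\theta^p_s=\sum_{i=0}^sc_i\theta_{s-i}$. Multiply
$y_{t-i}=CA^{n-i}h_{t-n}+\sum_{s=i}^{n-1}\theta_{s-i}u_{t-s}$
by $c_i$ and sum over $i$. For $t>n$ this gives the identity of \cite{MH25},
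\begin{equation}\label{eq:usp}
y_t=-\sum_{i=1}^nc_iy_{t-i}+\sum_{s=0}^{n-1}\theta_s^pu_{t-s}+Cp(A)h_{t-n}.
\end{equation}
If $K$ contains the spectrum of $A$, then diagonalizing $A$ gives
\begin{equation}\label{eq:calc}
\sum_{i=0}^m|Cf(A)b_i|\le M\sup_K|f|
\end{equation}
for every function $f$ on $K$.

Call a compact subset $K$ of the closed unit disk \emph{admissible} if it contains $0$, is closed under conjugation, and has logarithmic capacity $e^{-\gamma}$ with $0<\gamma<\infty$. Its equilibrium measure $\nu$ is a conjugation-invariant probability measure on $K$. Frostman's theorem \cite[Theorem~3.3.4]{Ran} states that $\int\log|z-w|\,d\nu(z)\ge-\gamma$ for every $w\in\mathbb C$. Summing over roots and applying Jensen's inequality, we get
\begin{equation}\label{eq:frostman}
\norm{P}_{L^2(\nu)}\ge e^{-\gamma j}\qquad\text{for every monic $P$ of degree $j$.}
\end{equation}

For $K=W_{\pi-\delta}$ and $\eta=\delta/\pi\in(0,1)$, the capacity formula of Coleman and Smith \cite{CS} reads
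\[
\gamma=(1+\eta)\log(1+\eta)+(1-\eta)\log(1-\eta)=\sum_{k\ge1}\frac{\eta^{2k}}{k(2k-1)}.
\]
The monic Faber polynomials $\Phi_j$ of this set are real, and
\begin{equation}\label{eq:faber}
\delta^2/\pi^2\le\gamma\le2\delta^2/\pi^2,\qquad \sup_{W_{\pi-\delta}}|\Phi_j|\le4e^{-\gamma j}.
\end{equation}
The last estimate appears with constant $2$ in \cite[Appendix~B]{MH26}, following \cite{CS,GHO}. The weaker form above also follows from the classical bound $(V/\pi)e^{-\gamma j}$ for a boundary of total rotation $V$, since a sector has $V\le4\pi$.

\subsection{Contribution One: Letting the Degree Grow}

Suppose there is one input, $h_0=0$ and $u_1\ne0$. Then $y_1,\dots,y_{t-1}$ determine $\theta_0,\dots,\theta_{t-2}$ through a triangular system. These are exactly the numbers needed to evaluate \eqref{eq:usp} with a polynomial of degree $t-1$. So there is no estimation error, and the residual at time $t$ has order $Me^{-\gamma t}$. This observation is elementary, and it already gives the optimal rate in the basic model.

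\subsection{Contribution Two: Regularizing on the Spectrum}

In the general model the ARX weights must be learned, and they can be exponentially large in the window length $n$. Read as polynomials, however, they are bounded by a constant on $K$. We therefore regularize with the real symmetric matrix $\Pi_n$ defined by
\[
x^\top\Pi_nx=\int\Big|\sum_{s=0}^{n-1}x_sz^{n-1-s}\Big|^2d\nu(z),\qquad x\in\R^n.
\]
A second-order method pays for its regularizer through the determinant. Gram--Schmidt applied to $1,z,\dots,z^{n-1}$, together with \eqref{eq:frostman}, gives
\begin{equation}\label{eq:det}
\det\Pi_n\ge\prod_{j<n}e^{-2\gamma j}\ge e^{-\gamma n^2}.
\end{equation}
The log-determinant budget is thus $\gamma n^2$, compared with $n^2$ in \cite{MH26}. We update only when the log-determinant would grow by $\Omega(\gamma n)$, so there are $O(n)$ updates per input.

The horizon could still enter through the residual in \eqref{eq:usp}, because the state can grow linearly in $t$. Lemma~\ref{lem:cert} shows that bounded outputs keep the residual uniformly small even then.

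\subsection{Contribution Three: Cancelling What Is Predictable}

By \eqref{eq:frostman}, a system of size about $e^{\gamma n}$ can carry a fresh random sign in each of $n$ Markov parameters $\theta_s$. The obstacle is that its outputs may then be far larger than $Y$. The excess is a function of the earlier signs only. We let the input subtract it, which keeps the output bounded and reveals nothing about the next sign.

\section{Main Theorems and Proofs}\label{sec:main}

We begin with the basic model. Until the first nonzero input the output is $0$, and the learner predicts $0$. We discard these rounds and assume $u_1\neq0$.

\begin{algorithm}[ht]
\caption{Preconditioning with growing degree}\label{alg:basic}
\begin{algorithmic}[1]
\State \textbf{Input:} $Y$, and real monic polynomials $p_0=1,p_1,\dots,p_n$ with $\deg p_j=j$
\For{$t=1$ to $T$}
\State Observe $u_t$. Set $j=\min\{t-1,n\}$ and let $c_0,\dots,c_j$ be the coefficients of $p_j$
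\State Predict the projection onto $[-Y,Y]$ of $-\sum_{i=1}^jc_iy_{t-i}+\sum_{s=0}^{j-1}\theta^{p_j}_su_{t-s}$
\State Observe $y_t$. If $t\le n$, compute $\theta_{t-1}=\big(y_t-\sum_{s=0}^{t-2}\theta_su_{t-s}\big)/u_1$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Prediction with a family of preconditioners]\label{thm:basic}
In the basic model, suppose the spectrum of $A$ lies in a subset $K$ of the closed unit disk, and $\sup_K|p_j|\le\alpha_j$ for $0\le j\le n$. Then Algorithm~\ref{alg:basic} satisfies
\[
\sum_{t=1}^T(\hat y_t-y_t)^2\le\sum_{j=0}^{n-1}\min\{2Y,M\alpha_j\}^2+T^3M^2\alpha_n^2 .
\]
The last term can be omitted if $n\ge T$.
\end{theorem}

\begin{proof}
Since $y_t=\sum_{s=0}^{t-1}\theta_su_{t-s}$, line 5 computes the true Markov parameters, by induction. Line 4 uses only $\theta_0,\dots,\theta_{j-1}$, which are already known. By \eqref{eq:usp} and \eqref{eq:calc}, the error before projection is
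\[
|Cp_j(A)h_{t-j}|=\Big|\sum_{s=0}^{t-j-1}Cp_j(A)A^sB\,u_{t-j-s}\Big|\le(t-j)M\alpha_j .
\]
Projection does not increase the error and makes it at most $2Y$. For $t\le n$ we have $t-j=1$. Each later round has error at most $TM\alpha_n$. Squaring and summing gives the claim.
\end{proof}

\begin{corollary}[Main result: horizon-free loss on the wedge]\label{cor:main}
In the basic model, suppose the spectrum lies in $W_{\pi-\delta}$ with $\delta\in(0,\pi)$. Run Algorithm~\ref{alg:basic} with $p_j=\Phi_j$ and $n=\lceil\gamma^{-1}\log(4T^{3/2}(1+M/Y))\rceil$. Then
\[
\sum_{t=1}^T(\hat y_t-y_t)^2\le\frac{\pi^2Y^2}{\delta^2}\Big(7+4\log^+\frac{2M}{Y}\Big),
\qquad \log^+x:=\max\{0,\log x\}.
\]
\end{corollary}

\begin{proof}
Take $\alpha_j=4e^{-\gamma j}$ from \eqref{eq:faber}. The choice of $n$ gives $T^3M^2\alpha_n^2\le Y^2$. The summands in Theorem~\ref{thm:basic} are nonincreasing, so their sum is at most
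\[
4Y^2+\int_0^\infty\min\{2Y,4Me^{-\gamma x}\}^2dx\le4Y^2+\frac{4Y^2}{\gamma}\Big(\log^+\frac{2M}Y+\frac12\Big).
\]
Finally, both $1$ and $1/\gamma$ are at most $\pi^2/\delta^2$.
\end{proof}

\paragraph{Several inputs, an unknown initial state, and inexact observations:}
Let $K=W_{\pi-\delta}$. We assume $\delta\le\pi/2$, since a larger gap can be replaced by $\pi/2$ at the cost of a constant factor. Put $\Delta=(\gamma/4)\sin\delta$, which has order $\delta^3$. The next lemma supplies the comparator and is proved in Appendix~\ref{app:cert}.

\begin{lemma}[A certificate that is uniform in time]\label{lem:cert}
Suppose \eqref{eq:lds} has size at most $M$ and spectrum in $K$, and $|y_t|\le\bar Y$ for all $t\ge1$. Assume $E:=M+\bar Y\ge1$. For every $n\ge2$ there is a real monic $p(z)=\sum_{i=0}^nc_iz^{n-i}$ with the following properties. Let $Q_i(z)=\sum_{s<n}(\theta^p_s)_iz^{n-1-s}$ for $1\le i\le m$. Then each of
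\[
\sup_K|p|,\qquad\sup_K\sum_{i=1}^m|Q_i|,\qquad\sup_{\tau\ge0}|Cp(A)h_\tau|
\]
is at most $252E\Delta^{-2}e^{-\gamma n/2}$. Moreover, $\sum_i|c_i|\le\sqrt{n+1}\,e^{\delta n}\sup_K|p|$.
\end{lemma}

The learner now receives observations $\tilde y_t\in[-Y,Y]$ that may differ slightly from $y_t$. Algorithm~\ref{alg:general} is written for $Y=1$. In general, divide the observations by $Y$ and multiply the predictions by $Y$.

\begin{algorithm}[ht]
\caption{Selective ridge regression with the equilibrium regularizer}\label{alg:general}
\begin{algorithmic}[1]
\State \textbf{Input:} base window $n_0$, top level $J\ge0$
\State \textbf{Initialize}, for $0\le j\le J$: $n_j=2^jn_0$, $\ \beta_j=e^{-\gamma n_j/4}$, $\ V_j=\beta_j^2\,I_{m+1}\otimes\Pi_{n_j}$, $\ v_j=0$
\For{$t=1$ to $T$}
\State Observe $u_t$. For each $j$ with $n_j<t$, form
\Statex \hspace{4em} $a_j=\big[\tilde y_{t-1},\dots,\tilde y_{t-n_j};\ \ (u_{t,i},\dots,u_{t-n_j+1,i})_{i=1}^m\big]$
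\State Call level $j$ \emph{confident} if $n_j<t$ and $a_j^\top V_j^{-1}a_j\le1/\beta_j$
\State Predict $a_j^\top V_j^{-1}v_j$ for the largest confident $j$, or $0$ if there is none
\State Observe $\tilde y_t$. For each $j$ with $n_j<t$ that is not confident, update
\Statex \hspace{4em} $V_j\gets V_j+a_ja_j^\top$, \quad $v_j\gets v_j+\tilde y_ta_j$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Second-order prediction]\label{thm:general}
Suppose \eqref{eq:lds} has size at most $M$ and spectrum in $W_{\pi-\delta}$ with $\delta\le\pi/2$, and $|y_t|\le\bar Y$ for all $t\ge1$. Let $0<Y\le\bar Y$, and suppose $|\tilde y_t|\le Y$ and $|\tilde y_t-y_t|\le\sigma Y$ for $t\le T$. Set
\[
E=\frac{M+\bar Y}{Y},\qquad n_0=\Big\lceil\frac{32}{\gamma}\log\frac{512(m+1)E}{\Delta^2}\Big\rceil .
\]
If $\sigma\le e^{-2\delta n_J}$, then Algorithm~\ref{alg:general} satisfies
\[
\sum_{t=1}^T(\hat y_t-\tilde y_t)^2\le Y^2\Big(8(m+1)n_0+1+Te^{-\gamma n_J/8}\Big).
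\]
\end{theorem}

\begin{proof}
Rescale $C$ so that $Y=1$. We first analyze one level and drop its index. Let $D=(m+1)n$ be its dimension. Since $n\ge n_0$, $\Delta^2\le\gamma$ and $n\le(32/\gamma)e^{\gamma n/32}$, we have
\begin{equation}\label{eq:beta}
1/\beta\ge504E\Delta^{-2},\qquad(8D)^4\le\big(256(m+1)/\gamma\big)^4e^{\gamma n/8}\le1/\beta .
\end{equation}

\emph{The comparator.}
Take $p$ from Lemma~\ref{lem:cert}. By \eqref{eq:beta}, the three suprema in the lemma are at most $\beta/2$. Let $x^*$ list the weights $-c_1,\dots,-c_n$ and $\theta^p_s$ in the order of the features. Its $m+1$ blocks represent the polynomials $z^n-p(z),Q_1,\dots,Q_m$. The first is at most $2$ in modulus on $K$, so
\[
x^{*\top}(I_{m+1}\otimes\Pi_n)x^*\le4+1=5 .
\]
We have $\sqrt{n+1}\le1/\beta\le e^{\delta n}$, and hence $\sigma\sum_i|c_i|\le\beta/2$. Together with \eqref{eq:usp}, this gives $|\tilde y_t-a^\top x^*|\le\beta$ in every round $t>n$.

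\emph{The number of updates.}
By \eqref{eq:det}, initially $\det V\ge\beta^{2D}(\beta^{4n})^{m+1}=\beta^{6D}$. An update multiplies $\det V$ by $1+a^\top V^{-1}a>1/\beta$. After $N$ updates each diagonal entry of $V$ is at most $1+N$, so Hadamard's inequality gives
\[
\beta^{6D-N}\le\det V\le(1+N)^D .
\]
At $N=7D$ this would force $1/\beta\le1+7D$, contrary to \eqref{eq:beta}. So there are fewer than $7D$ updates. Counting the first $n$ rounds too, the level fails to be confident in at most $8D$ rounds.

\emph{The error when confident.}
The vector $\hat x=V^{-1}v$ minimizes
\[
\mathcal L(x)=\beta^2x^\top(I_{m+1}\otimes\Pi_n)x+\sum_{\text{updates }(a',y')}(y'-a'^\top x)^2,
\]
and $\mathcal L(x)=\mathcal L(\hat x)+(x-\hat x)^\top V(x-\hat x)$. Therefore
$(x^*-\hat x)^\top V(x^*-\hat x)\le\mathcal L(x^*)\le\beta^2(5+7D)$.
In a confident round, Cauchy--Schwarz gives $(a^\top(\hat x-x^*))^2\le\beta(5+7D)$. Since $D\ge2$,
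\[
(a^\top\hat x-\tilde y_t)^2\le2\beta^2+2\beta(5+7D)\le20D\beta .
\]

\emph{Combining the levels.}
At most $8D_0$ rounds have no confident level, and each costs at most $1$. If the largest confident level is $j<J$, then level $j+1$ is not confident. This happens at most $8D_{j+1}=16D_j$ times. By \eqref{eq:beta}, all these rounds together cost at most
\[
\sum_{j}320D_j^2\beta_j\le\sum_j\frac{320}{8^4D_j^2}\le1 .
\]
Each remaining round costs at most $20D_J\beta_J\le\sqrt{\beta_J}=e^{-\gamma n_J/8}$.
\end{proof}

Choose the least $J$ with $n_J\ge8\gamma^{-1}\log T$. In the general model we may take $\bar Y=Y$, and the loss is
\begin{equation}\label{eq:genbound}
O\Big(\frac{mY^2}{\delta^2}\log\Big(2+\frac{mM}{\delta Y}\Big)\Big)\qquad\text{when }M\ge Y.
\end{equation}
Here, and where this bound is quoted in the introduction, we take $M\ge Y$; a smaller $M$ is to be replaced by $Y$. With $\ell=\log(2+TmM/(\delta Y))$, the longest window has length $O(\delta^{-2}\ell)$, and the condition on $\sigma$ asks for $O(\delta^{-1}\ell)$ bits per observation.

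If the outputs are known to be bounded only up to time $T$, extend the inputs by zeros and take $\bar Y=Y+TM$. The loss is then $O(mY^2\delta^{-2}\ell)$.

\paragraph{Lower bounds:}
The next lemma builds systems whose Markov parameters contain prescribed innovations.

\begin{lemma}[Realizing innovations]\label{lem:hard}
Let $K$ be admissible. There are real sequences $(\psi^{(j)}_s)_{s\ge0}$, for $j\ge0$, such that for all $N$:
\begin{enumerate}
\item[(i)] $\psi^{(j)}_s=0$ for $s<j$, and $\psi^{(j)}_j=1$;
\item[(ii)] $\sum_{j\le N}(\psi^{(j)}_s)^2\le e^{2\gamma N}$ for every $s$;
\item[(iii)] for every nonzero $x\in\R^{N+1}$ and every $H$, there is a real system $(A,b,C)$, with $A$ normal and with spectrum in $K$, such that $\norm{C}_2^2=\norm{b}_2^2\le e^{\gamma N}\norm{x}_2$ and
$CA^sb=\sum_{j\le N}x_j\psi_s^{(j)}$ for $0\le s\le H$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P_j$ be the monic orthogonal polynomials of $\nu$, and write $\norm\cdot$ for the $L^2(\nu)$ norm. Define
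\[
\psi^{(j)}_s=\norm{P_j}^{-2}\int z^s\,\overline{P_j(z)}\,d\nu(z).
\]
These numbers are real because $\nu$ is invariant under conjugation. Orthogonality gives (i). Bessel's inequality gives $\sum_j(\psi^{(j)}_s)^2\norm{P_j}^2\le\norm{z^s}^2\le1$, and then \eqref{eq:frostman} gives (ii).

For (iii), let $g=\sum_jx_jP_j/\norm{P_j}^2$ and $L=\int|g|\,d\nu$. Then $L\le\norm g\le e^{\gamma N}\norm x_2$. The required values are $f_s=\int\operatorname{Re}(\overline{g(z)}z^s)\,d\nu$. Thus $(f_s/L)_{s\le H}$ is an average of points of the compact set
\[
\big\{(\operatorname{Re}(w\lambda^s))_{s\le H}:\ |w|=1,\ \lambda\in K\big\}.
\]
By Carath\'eodory's theorem, $f_s=\sum_lq_l\operatorname{Re}(w_l\lambda_l^s)$ for $s\le H$, with finitely many terms, $q_l\ge0$ and $\sum_lq_l=L$. Realize term $l$ on $\mathbb C\cong\R^2$, with transition map $h\mapsto\lambda_lh$, input vector $\sqrt{q_l}\,w_l$ and output map $\sqrt{q_l}\operatorname{Re}$. This transition map is normal, with eigenvalues $\lambda_l$ and $\bar\lambda_l$. Take the direct sum over $l$.
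\end{proof}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $K$ be admissible and let $n\ge1$. Fix any learner, possibly randomized. In each case below there is an instance, with $A$ normal and with spectrum in $K$, on which its expected loss is as stated.
\begin{enumerate}
\item[(a)] In the basic model, if $T\ge2n$ and $M/Y\ge\sqrt{8n\log(16n)}\,e^{4\gamma n}$, the loss is at least $nY^2/2$.
\item[(b)] In the general model, if $M/Y\ge5m^{3/2}\sqrt n\,e^{\gamma n}$, the loss is at least $Y^2\min\{T,mn\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that all predictions lie in $[-Y,Y]$. Throughout, the $\xi_j$ are independent uniform signs.

(a) By starting with $T-2n$ zero inputs, we may assume $T=2n$. Put
\[
f=\sum_{j=n}^{2n-1}\xi_j\psi^{(j)},\qquad S=e^{2\gamma n}\sqrt{2\log(16n)}\ \ge 1 .
\]
Then $f_s=0$ for $s<n$. For $n\le j<2n$ we have $f_j=\xi_j+r_j$, where $r_j=\sum_{i=n}^{j-1}\xi_i\psi^{(i)}_j$. Hoeffding's inequality and Lemma~\ref{lem:hard}(ii) give $\Pr(|r_j|>S)\le1/(8n)$. So the event $\mathcal G$ that $|r_j|\le S$ for all $j$ has probability at least $7/8$.

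Realize $f$ up to lag $2n$ by Lemma~\ref{lem:hard}(iii). Take the direct sum with the scalar system $(0,1,1)$, and multiply the output map by $YS$. The resulting system has
\[
\theta_0=YS,\qquad\theta_s=YSf_s\quad(1\le s<2n).
\]
Its size is at most $YS(1+\sqrt n\,e^{2\gamma n})\le2YS\sqrt n\,e^{2\gamma n}\le M$. Apply the inputs
\[
u_1=1/S,\qquad u_2=\dots=u_n=0,\qquad u_{j+1}=-r_j/S\quad(n\le j<2n).
\]
The parameters $\theta_1,\dots,\theta_{n-1}$ vanish. For $t\le2n$, a parameter $\theta_s$ with $s\ge n$ multiplies an input of index at most $n$, and only $u_1$ among these is nonzero. Hence $y_t=YSu_t+Yf_{t-1}$, that is,
\[
y_1=Y,\qquad y_2=\dots=y_n=0,\qquad y_{j+1}=Y\xi_j\quad(n\le j<2n).
\]
On $\mathcal G$ the inputs lie in $[-1,1]$, so the instance belongs to the basic model.

Let the learner predict $0$ once it has seen an input outside $[-1,1]$, so that it is defined for all signs. Everything it sees before predicting $y_{j+1}$ is independent of $\xi_j$. Its loss in the last $n$ rounds therefore has expectation at least $nY^2$. This loss never exceeds $4nY^2$, so the complement of $\mathcal G$ contributes at most $nY^2/2$ to the expectation. Some choice of signs in $\mathcal G$ thus gives expected loss at least $nY^2/2$.

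(b) Let $S_0=\sqrt n\,e^{\gamma n}$ and $S=2mS_0$. For $0\le i<m$, use Lemma~\ref{lem:hard}(iii) to realize $\sum_{j=1}^n\xi_{in+j}\psi^{(j)}$ up to lag $mn$ by a block $(A_i,b_i,C_i)$. Add a scalar block $(0,\sqrt S,\sqrt S)$ with index $m$. Take the direct sum and multiply the output map by $Y$. The initial state is $b_0$, and input $i$ drives block $i$ for $1\le i\le m$. By Cauchy--Schwarz, the size is at most $Y\sqrt{m+1}\,(mS_0+S)\le M$.

For $1\le i<m$, let input $i$ be a unit impulse at time $in$. Let $Yg_t$ be the total output of blocks $0,\dots,m-1$. Then $|g_t|\le mS_0$ for all $t$. By Lemma~\ref{lem:hard}(i), for $t\le mn$ the difference $g_t-\xi_t$ depends only on $\xi_1,\dots,\xi_{t-1}$. Set $\xi_t=0$ for $t>mn$, and let
\[
u_{t,m}=(\xi_t-g_t)/S\in[-1,1].
\]
Then $y_t=Y\xi_t$ for all $t\ge1$, so the instance belongs to the general model. For $t\le mn$, the sign $\xi_t$ is independent of what the learner has seen, and the expected loss in round $t$ is at least $Y^2$. Some choice of signs does at least as well as the average.
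\end{proof}

\begin{corollary}[The minimax rate]\label{cor:minimax}
For every $\varepsilon>0$ there is a constant $c_\varepsilon$ with the following property. Let $\delta\in(0,\pi)$, $T\ge2$ and $M/Y\ge c_\varepsilon(m^{3/2}/\delta)^{1+\varepsilon}$. For spectra in $W_{\pi-\delta}$, the minimax loss in the basic model (where $m=1$) and in the general model is
\[
\Theta\Big(Y^2\min\Big\{T,\ \frac m{\delta^2}\log\frac MY\Big\}\Big).
\]
The implied constants depend only on $\varepsilon$.
\end{corollary}

\begin{proof}
Let $X=M/Y$, which is as large as we wish if $c_\varepsilon$ is large. The upper bounds follow from Corollary~\ref{cor:main}, from \eqref{eq:genbound}, and from the loss $TY^2$ of always predicting $0$.

For the lower bounds, take $n^*=\big\lfloor\frac{\varepsilon\log X}{8(1+\varepsilon)\gamma}\big\rfloor$. For large $c_\varepsilon$ this is at least $1$ and has order $\delta^{-2}\log X$. We have
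\[
e^{8\gamma n^*}\le X^{\varepsilon/(1+\varepsilon)},\qquad m^3n^*\le\pi^2X^{2/(1+\varepsilon)}\log X .
\]
So for $n\le n^*$, the squares of both thresholds in Theorem~\ref{thm:lower} are $O(X^{(2+\varepsilon)/(1+\varepsilon)}\log^2X)$. This is at most $X^2$ for large $c_\varepsilon$. Apply (a) with $n=\min\{n^*,\lfloor T/2\rfloor\}$ and (b) with $n=n^*$.
\end{proof}

\begin{corollary}[General spectra]\label{cor:capacity}
Fix an admissible $K$. Let $\mathcal V$ be the supremum over $T$ of the minimax loss in the basic model with spectra in $K$. As $M/Y\to\infty$,
\[
\frac18-o(1)\ \le\ \frac{\mathcal V\,\log(1/\operatorname{cap}K)}{Y^2\log(M/Y)}\ \le\ 4+o(1).
\]
In particular, $\mathcal V=\Theta(Y^2\log(M/Y))$ for $K=[-1,1]$.
\end{corollary}

\begin{proof}
Let $\alpha_j$ be the least sup norm on $K$ of a monic polynomial of degree $j$. By conjugation symmetry, a real polynomial attains it. The Fekete--Szeg\H{o} theorem \cite[Section~5.5]{Ran} states that $\alpha_j^{1/j}\to e^{-\gamma}$. Thus $\alpha_j=O(e^{-\gamma'j})$ for each $\gamma'<\gamma$. Theorem~\ref{thm:basic} with $n=T$, summed as in Corollary~\ref{cor:main}, gives the upper bound. For the lower bound, fix $\varepsilon\in(0,1)$. Theorem~\ref{thm:lower}(a) applies with $n=\lfloor(1-\varepsilon)\log(M/Y)/(4\gamma)\rfloor$ once $M/Y$ is large. Let $\varepsilon\to0$.
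\end{proof}

\section{Conclusion}

\paragraph{Summary}
With an angular gap $\delta$, predicting a bounded, marginally stable system costs $\delta^{-2}\log(M/Y)$ errors of size $Y$ per input, whatever the horizon and the hidden dimension. This replaces the bound $\delta^{-4}\log^2T$ of \cite{MH26} and closes the gap between $\delta^{-1}$ and $\delta^{-4}$ left open there.

\paragraph{Limitations}
Algorithm~\ref{alg:basic} divides by the first nonzero input and assumes exact data. Algorithm~\ref{alg:general} tolerates observation errors, but only of size $T^{-O(1/\delta)}$ for fixed system parameters. Neither result covers noise of constant size, and we report no experiments. The bounds are shown to match only in the range of Corollary~\ref{cor:minimax}. For $\delta^{-1}\lesssim M/Y\lesssim\delta^{-1-\varepsilon}$ in the basic model, Corollary~\ref{cor:main} and Theorem~\ref{thm:cycle} differ by a factor $O(\log(1/\delta))$. For smaller $M/Y$ we do not determine the rate.

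\paragraph{Future Directions}
It would be useful to know the optimal loss as a function of the noise level. We also do not know the worst-case loss of unmodified VAW on this class.

\appendix

\section{A Quadratic Lower Bound from a Single Impulse}\label{app:cycle}

The exponent $2$ does not depend on carefully chosen inputs.

\begin{theorem}[A cyclic shift with deleted frequencies]\label{thm:cycle}
Let $k$ be an odd positive integer with $k\le\min\{\pi/(32\delta),\ M/(5Y),\ \sqrt T/4\}$. Let $m=1$, $h_0=0$ and $u=(1,0,0,\dots)$. For every learner there is a system of size at most $M$ on which its expected loss is at least $k^2Y^2$. The matrix $A$ is orthogonal with spectrum in $W_{\pi-\delta}$, and $|y_t|\le Y$ for all $t$.
\end{theorem}

\begin{proof}
Write $k=2r+1$, $N=16k^2$ and $\omega=e^{i\pi/N}$. Let $U$ be the space of real sequences $v$ on $\mathbb Z/2N\mathbb Z$ such that
\begin{equation}\label{eq:constraints}
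\sum_{s=0}^{2N-1}v_s(-\omega^l)^s=0\qquad(-r\le l\le r).
\end{equation}
Let $A$ be the shift $(Av)_s=v_{s+1}$ restricted to $U$. It is orthogonal, and its eigenvalues are the $2N$-th roots of unity other than the $-\omega^l$ with $|l|\le r$. Their angular distance from $-1$ is at least $\pi(r+1)/N\ge\pi/(32k)\ge\delta$. If $B=Yv$ with $v\in U$ and $C$ reads coordinate $0$, then $y_t=Yv_{t-1}$ and the size is at most $Y\norm v_2$.

\paragraph{Part I: Many bounded sequences.}
Reserve the $k$ positions $s_j=N+16kj$, for $0\le j<k$. Given $x\in\{0,1\}^N$, we seek $v(x)\in U$ that equals $x$ on the first $N$ positions and vanishes at every later unreserved position. Condition \eqref{eq:constraints} says that $\sum_sv_s(-1)^s\omega^{-rs}Q(\omega^s)=0$ for all polynomials $Q$ of degree less than $k$.

Let $L_j$ be the Lagrange basis for the nodes $\omega^{s_j}=-e^{i\pi j/k}$. Taking $Q=L_j$ for each $j$ shows that there is a unique solution, and that $|v_{s_j}|\le N\max_{|z|=1}|L_j(z)|$. The solution is real, because it is unique and \eqref{eq:constraints} is closed under conjugation. Nodes $j$ and $j'$ are at distance at least $2|j-j'|/k$, so
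\[
\max_{|z|=1}|L_j(z)|\le\frac{k^j}{j!}\cdot\frac{k^{k-1-j}}{(k-1-j)!}\le e^{2k}.
\]
The reserved coordinates of $v(x)$ therefore lie in one of at most $(2Ne^{2k}+1)^k\le2^{8k^2}=2^{N/2}$ unit cubes. Some cube is shared by a family $\mathcal F$ of at least $2^{N/2}$ vectors $x$. Fix $x^0\in\mathcal F$. For each $x\in\mathcal F$, the sequence $v=v(x)-v(x^0)$ lies in $U$, has entries in $[-1,1]$, and satisfies $\norm v_2\le\sqrt{N+k}\le5k$.

\paragraph{Part II: Unpredictability.}
Draw $x$ uniformly from $\mathcal F$, and let $q_s=\Pr(x_s=1\mid x_0,\dots,x_{s-1})$. Since $y_{s+1}=Y(x_s-x^0_s)$ for $s<N\le T$, the expected loss is at least $Y^2\Sigma$, where $\Sigma=\sum_{s<N}\mathbb E[q_s(1-q_s)]$. The binary entropy in bits satisfies $H(q)\le2\sqrt{q(1-q)}$. The chain rule and Cauchy--Schwarz give
\[
N/2\le\log_2|\mathcal F|=\sum_{s<N}\mathbb E\,H(q_s)\le2\sqrt{N\Sigma}.
\]
Hence $\Sigma\ge N/16=k^2$, and some $x\in\mathcal F$ gives the required system.
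\end{proof}

\section{Proof of Lemma~\ref{lem:cert}}\label{app:cert}

We integrate the resolvent of $A$ along a contour just outside the wedge. Bounded outputs control the integrand except near the two points where the contour crosses the unit circle. We place a zero of $p$ at each of these points. This device is borrowed from M.~Riesz's proof of Fatou's convergence theorem for power series.

\begin{proof}
\textbf{Part I: The contour and the polynomial.}
Since $\delta\le\pi/2$, \eqref{eq:faber} gives $\gamma\le1/2$. Put
\[
\mu=\gamma/4\le1/8,\qquad\rho=1+2\mu\le e^{\gamma/2},\qquad\Omega=\rho K-\mu,\qquad\Gamma=\partial\Omega .
\]
Thus $\Delta=\mu\sin\delta$. The length of $\Gamma$ is at most $\rho(2\pi+2)\le4\pi$, and $|z|\le2$ on $\Omega$.

We claim that $K$ lies inside $\Gamma$, at distance at least $\Delta$ from it. Let $\mathcal C=\{z\ne0:|\arg(-z)|<\delta\}$. This is a convex cone, and it contains the open disk of radius $\Delta$ about $-\mu$. Suppose $w\in K$ and $|z-w|<\Delta$. Then $|z+\mu|<\rho$. If $z+\mu$ were in $\mathcal C$, then $w=(z+\mu)+(w-z-\mu)$ would be in $\mathcal C$, which is false. So $z\in\Omega$, and the claim follows.

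The straight sides of $\Gamma$ are $z(s)=-\mu-se^{\pm i\delta}$ for $0\le s\le\rho$. They cross the unit circle at conjugate points $\zeta,\bar\zeta$, at a parameter $s_0\ge1-\mu$. Along them,
\[
\big||z(s)|-1\big|=|s-s_0|\,\frac{s+s_0+2\mu\cos\delta}{|z(s)|+1}\ge|s-s_0|\,\frac{s+1-\mu}{s+1+\mu}\ge\frac{|s-s_0|}2 .
\]
Let $\chi(z)=(z-\zeta)(z-\bar\zeta)$. Each factor has modulus at most $3$ on $\Omega$. On the straight sides, the last display gives $|\chi(z)|\le6\,\big||z|-1\big|$. On the circular part of $\Gamma$ we have $|z|\ge1+\mu$. In both cases
\begin{equation}\label{eq:chi}
|\chi(z)|\le\frac9\mu\,\big||z|-1\big|\qquad(z\in\Gamma).
\end{equation}
Define the real monic polynomial
\[
p(z)=\chi(z)\,\rho^{\,n-2}\,\Phi_{n-2}\Big(\frac{z+\mu}\rho\Big).
\]
By \eqref{eq:faber}, on $\Omega$ we have
\begin{equation}\label{eq:pbound}
|p(z)|\le4e^{-\gamma(n-2)/2}|\chi(z)|\le7e^{-\gamma n/2}|\chi(z)|\le63e^{-\gamma n/2}.
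\end{equation}
This proves the bound on $\sup_K|p|$.

\medskip\noindent\textbf{Part II: The input weights.}
Let $G_i(w)=C(wI-A)^{-1}b_i$. By \eqref{eq:calc}, $\sum_{i=0}^m|G_i|\le M/\Delta$ on $\Gamma$. For $z,\lambda\in K$, expansion and the residue theorem give
\[
\sum_{s=0}^{n-1}z^{n-1-s}\sum_{l=0}^sc_l\lambda^{s-l}=\frac{p(z)-p(\lambda)}{z-\lambda}=\frac1{2\pi \mathrm i}\oint_\Gamma\frac{p(w)\,dw}{(w-z)(w-\lambda)},
\]
where the middle term means $p'(z)$ if $z=\lambda$. Substituting $A$ for $\lambda$, we obtain
\[
Q_i(z)=\frac1{2\pi \mathrm i}\oint_\Gamma\frac{p(w)G_i(w)}{w-z}\,dw .
\]
By \eqref{eq:pbound}, $\sum_i|Q_i(z)|\le126M\Delta^{-2}e^{-\gamma n/2}$ on $K$.

\medskip\noindent\textbf{Part III: The residual.}
For $z\in\Gamma$, let $R_\tau(z)=C(zI-A)^{-1}h_\tau$. The identity $(zI-A)^{-1}A=z(zI-A)^{-1}-I$ and \eqref{eq:lds} give
\[
R_\tau=zR_{\tau-1}+g_\tau,\qquad g_\tau=-y_{\tau-1}+\sum_{i=1}^mG_i(z)u_{\tau,i}.
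\]
Here $y_0=Ch_0$, so $|y_0|\le M$. Thus $|R_0|$ and all the $|g_\tau|$ are at most $2E/\Delta$.

If $|z|<1$, expand into the past:
\[
R_\tau=z^\tau R_0+\sum_{l=0}^{\tau-1}z^lg_{\tau-l}.
\]
If $|z|>1$, expand into the future:
\[
R_\tau=z^{-k}R_{\tau+k}-\sum_{l=1}^kz^{-l}g_{\tau+l}.
\]
The first term tends to $0$ as $k\to\infty$, because $\norm{h_t}_2$ grows at most linearly in $t$. In both cases
\[
|R_\tau(z)|\le\frac{2E}{\Delta\,\big||z|-1\big|},
\]
and the right side does not depend on $\tau$. Combining this with \eqref{eq:chi} and \eqref{eq:pbound}, and using $\Delta\le\mu$, we get
\[
|Cp(A)h_\tau|=\Big|\frac1{2\pi \mathrm i}\oint_\Gamma p(z)R_\tau(z)\,dz\Big|\le2\cdot7e^{-\gamma n/2}\cdot\frac9\mu\cdot\frac{2E}\Delta\le\frac{252E}{\Delta^2}\,e^{-\gamma n/2}.
\]

\medskip\noindent\textbf{Part IV: The coefficients.}
Since $p$ is real, $|p(e^{\mathrm i\vartheta})|^2$ is a polynomial of degree at most $2n$ in $x=\sin(\vartheta/2)$. For $|x|\le\cos(\delta/2)$ it is at most $\sup_K|p|^2$. By the extremal growth property of Chebyshev polynomials, for $|x|\le1$ it is at most
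\[
\big(\sec(\delta/2)+\tan(\delta/2)\big)^{2n}\sup_K|p|^2\le e^{2\delta n}\sup_K|p|^2 .
\]
The last step uses $\log(\sec v+\tan v)=\int_0^v\sec\le2v$ for $0\le v\le\pi/4$. Parseval's identity and Cauchy--Schwarz now give $\sum_i|c_i|\le\sqrt{n+1}\,e^{\delta n}\sup_K|p|$.
\end{proof}

\end{document}
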